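# Weak Singular Hybrid Automata with Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a weak singular hybrid automaton, the modes of each strongly connected component share a bounded, open, convex safety set, and the transitions among them carry neither guards nor resets. Krishna, Mathur, and Trivedi proved that reachability and schedulability are NP-complete for this model. We determine how far their theorem extends when resets, but still no guards, are allowed inside components. If the reset sets of each component are nested, both problems remain decidable. They are NP-complete when the safety sets are boxes or the nesting height is bounded, and NEXPTIME-complete in general. Two incomparable reset sets destroy decidability. Reachability is undecidable for a single component that has no guards, stays in the open cube $(-1,1)^4$, and resets only two of its variables. Schedulability behaves differently. With arbitrary resets it is NEXPTIME-complete for boxes, and it becomes undecidable once a box is cut by one further inequality.

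## 1 Introduction

Hybrid automata [2] describe a finite controller together with the real-valued quantities it acts on. They are called *singular* when each control mode assigns a constant rate to each variable. Reachability is undecidable even under this restriction [9]. Alur, Trivedi, and Wojtczak [3] found a tractable case, the *constant-rate multi-mode systems* (CMS), in which the only constraint on switching is a convex safety set. Any schedule of such a system can be scaled down and repeated. Hence only the total time spent in each mode matters, and linear programming applies.

Krishna, Mathur, and Trivedi [13] arranged such systems in a hierarchy of ranks, obtaining *weak singular hybrid automata* (WSHA). Guards and resets may occur between ranks but not within one. They proved that reachability and schedulability are NP-complete for WSHA. They also showed that two extensions are undecidable, one with additive updates and one with a clock that is tested by guards. Both reductions use closed safety sets, whose boundaries force exact delays.

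These results leave open whether resets have to be excluded. Resets are the only updates in the underlying definition of singular hybrid automata, and they are needed on cycles as soon as a timer is restarted or a tank is flushed. We study the model in which this one restriction is lifted. Safety sets remain open, and transitions within a rank remain unguarded.

A reset to the centre of the safety set may look harmless, since it can never block a run. The following automaton over variables $(a,b)$, with safety set $(-1,1)^2$, shows why it is not.

$$
\boxed{m_1:\ (-3,1)}\quad
\underset{b:=0}{\overset{a:=0}{\rightleftarrows}}\quad
\boxed{m_2:\ (1,-3)}
$$

From $(v,0)$ the system may stay in $m_1$ for any time $t<(1+v)/3$, and it enters $m_2$ at $(0,t)$. Mode $m_2$ is symmetric. A value that falls to $1/2$ therefore never exceeds $1/2$ again. To stay above $1/2$, a run must choose its $i$-th delay within $3^{-i}$ of the supremum of the allowed delays. A single test at the end thus certifies increasing precision along the whole run, and this precision suffices to simulate a Turing machine.

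The example alternates between two incomparable reset sets. We show that this is the only pattern of resets that causes undecidability. If the reset sets within each rank are *nested*, that is, totally ordered by inclusion, then both problems are decidable. Nesting still has a price: $k$ nested resets and a safety set with difference constraints can force $2^k$ nearly exact steps, which makes both problems NEXPTIME-hard. Table 1 gives the classification.

| Resets within a rank | Open safety sets | Reachability | Schedulability |
|---|---|---|---|
| none | polytopes | NP-complete [13] | NP-complete [13] |
| nested, bounded height | polytopes | **NP-complete** | **NP-complete** |
| nested | boxes | **NP-complete** | **NP-complete** |
| nested | polytopes | **NEXPTIME-complete** | **NEXPTIME-complete** |
| arbitrary | boxes | **Undecidable (≥ 4 vars.)** | **NEXPTIME-complete (≥ 5 vars.)** |
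| arbitrary | polytopes | **Undecidable (≥ 4 vars.)** | **Undecidable (≥ 4 vars.)** |

*Table 1. WSHA with resets. Bold entries are proved here.*

**Related work.** Besides [13], the closest work is by Balasubramanian [4], who shows that reachability is undecidable for continuous vector addition systems with resets. There a reset sends a counter to the boundary of its closed range. In integer vector addition systems, which have no boundary, reachability with resets is NP-complete [8]. In our model the variables are bounded, but every reset must land in the interior. Henzinger and Raskin [10] proved undecidability for hybrid automata with open constraints, but their automata have guards on cycles. Hierarchical restrictions are known to restore decidability for Petri nets with zero tests [14] and for stopwatches [6].

Several of our tools are borrowed. The upper bounds extend the small-step argument of [3] and the run types of [13]. Cutting a run into short windows and keeping the first and last resets follows Brihaye et al. [7]. The widgets of [13], which build on an idea of Bouyer and Markey, already compute by moving between the walls of a box. The encoding of stacks by reals is standard [12]. Balasubramanian et al. [5] prove NEXPTIME-hardness for continuous pushdown systems from a bounded Post correspondence problem [1], using one counter to certify that all critical steps were complete. Theorem 3 follows that plan, but must do without a pushdown store, and no step can be complete in an open set.

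Section 2 defines the model. Section 3 proves the upper bounds, and Section 4 the lower bound for nested resets. Section 5 treats incomparable resets.

## 2 Preliminaries

Let $X$ be a finite set of variables. A *valuation* is a point of $\mathbb R^X$. For $R\subseteq X$, the linear map $\pi_R$ sets the coordinates in $R$ to zero and keeps the others. A *constraint* is a conjunction of strict or non-strict linear inequalities with rational coefficients, written in binary. A *polytope* is a bounded set defined by a constraint. A *box* is a product of bounded open intervals. We write $\|\cdot\|$ for the maximum norm.

### 2.1 Syntax and Semantics

A *singular hybrid automaton* $\mathcal H$ has a finite set $M$ of modes, some of them initial. Each mode $m$ has a rate $F(m)\in\mathbb Q^X$ and an invariant constraint $I(m)$. Each transition $(m,G,R,m')$ has a guard constraint $G$ and a reset set $R\subseteq X$.

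A *configuration* is a pair $(m,\nu)$ with $\nu\in I(m)$. A *step* from it consists of a delay $t\ge0$ and a transition $(m,G,R,m')$ such that $\nu+tF(m)$ satisfies $I(m)$ and $G$. The step leads to $(m',\pi_R(\nu+tF(m)))$, which must be a configuration. A *run* is a sequence of consecutive steps, and its *duration* is the sum of their delays. An infinite run is *non-Zeno* if its duration is infinite.

**Definition 1 (WSHA with resets).** An *RWSHA* is a singular hybrid automaton whose modes have ranks in $\mathbb N$ such that:

- no transition decreases the rank;
- all modes of one rank have the same invariant, an open polytope called its *safety set*;
- every *internal* transition, meaning one that preserves the rank, has guard $\top$.

It is *nested* if, in each rank, the nonempty reset sets of internal transitions form a chain under inclusion. Its *height* is then the largest number of sets in such a chain, which is at most $|X|$. A *CMS with resets* is a strongly connected RWSHA.

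The definition in [13] also requires each rank to be strongly connected. Splitting ranks into their components achieves this without changing the runs, so our results hold under either convention. WSHA are the case of height zero.

### 2.2 Reachability and Schedulability

Both problems concern runs that start in an initial mode with a given valuation. *Reachability* asks whether some finite run ends with a valuation in a given target polytope $\mathcal T$. *Schedulability* asks whether there is a non-Zeno run.

The following *deadline construction* relates the two. Suppose that $\mathcal H$ has one rank and a mode $\mathit{end}$ of rate $\vec 0$, and let $\theta>0$. Add a variable with rate $1$ in all modes of $\mathcal H$, initial value $0$, and range $(-1,\theta)$. Add a mode of higher rank with the same safety set, rate $\vec0$, and a self-loop, entered from $\mathit{end}$ under the guard $\mathcal T$. The result is schedulable iff $\mathcal H$ reaches $\mathit{end}$ with a valuation in $\mathcal T$ in time less than $\theta$.

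### 2.3 Two-Stack Machines and Correspondence Problems

A *two-stack machine* is a finite graph with an initial and an accepting state. Its edges carry instructions $\mathrm{push}(r,d)$ or $\mathrm{pop}(r,d)$, where $r\in\{x,y\}$ names a stack and $d\in\{2,4,6\}$. Both stacks initially hold the word $6$. A push is always legal, and $\mathrm{pop}(r,d)$ is legal if $d$ is on top of $r$. The machine *accepts* if some path of legal instructions leads from the initial to the accepting state. We may assume that all states are reachable in the graph and that the accepting state has no outgoing edge.

We use two standard facts [11]. The first comes from storing the tape of a Turing machine on two stacks.

**Fact 1.** Acceptance is undecidable for two-stack machines. For every language in NEXPTIME, an input can be mapped in polynomial time to a two-stack machine and a binary number $N$ such that the machine accepts within $N$ instructions if the input is in the language, and does not accept otherwise.

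**Fact 2.** For every language in NEXPTIME, an input can be mapped in polynomial time to a unary number $k\ge1$ and pairs $(u_0,v_0),\dots,(u_n,v_n)$ of words over $\{2,4\}$, with $u_0,v_0$ nonempty, such that the equation

$$u_{i_N}\cdots u_{i_1}u_0=v_{i_N}\cdots v_{i_1}v_0,\qquad i_1,\dots,i_N\in\{1,\dots,n\},\tag{1}$$

has a solution with $N=2^k$ if the input is in the language, and no solution otherwise.

Fact 2 is the usual reduction to the modified Post correspondence problem, applied to a nondeterministic Turing machine. An accepting computation gives a solution whose length is polynomial in the running time and the input length. We reverse all words, use a fixed-length binary code, and add a pair of empty words for padding.

## 3 Decidable Variants of RWSHA

### 3.1 Loops and Accelerated Runs

A *loop* is a nonempty set $E$ of transitions that forms a strongly connected graph. Its transitions are necessarily internal. Let $M_E$ be its set of modes and $U_E$ the union of its reset sets. A *tour* of $E$ is a closed walk in $E$ that uses every transition of $E$. There is a tour of polynomial length from each mode of $M_E$.

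A configuration $(m,\nu)$ is *$E$-clean* if $m\in M_E$ and $\nu$ vanishes on $U_E$. The loop is *live* if $\vec0$ lies in the convex hull of $\{\pi_{U_E}F(m):m\in M_E\}$.

**Lemma 1.** *Let $E$ be a loop and $U=U_E$.*

*(a) A run over $E$ leads from an $E$-clean configuration $(m,\nu)$ to an $E$-clean configuration $(m',\nu')$ iff*

$$\nu'-\nu=\sum_{q\in M_E}t_q\,\pi_UF(q)\quad\text{for some }t_q\ge0.\tag{2}$$

*(b) If $E$ is live, every $E$-clean configuration has a non-Zeno run.*

*(c) If $E$ is not live, every run over $E$ has duration at most $2^{\mathrm{poly}(|\mathcal H|)}$.*

*Proof.* (a) Necessity holds because variables outside $U$ are never reset. Conversely, assume (2). The safety set is open and convex, so it contains the $\varepsilon$-neighbourhood of the segment $[\nu,\nu']$ for some $\varepsilon>0$. Choose an integer $\ell>\sum_q t_q\|F(q)\|/\varepsilon$.

A *round* consists of two tours from $m$. The first tour waits $t_q/\ell$ at its first visit to each mode $q$, and all other delays are zero. A round that starts clean ends clean and adds $(\nu'-\nu)/\ell$. It stays within $\varepsilon$ of its starting valuation, because each reset returns a variable to its starting value $0$. Hence $\ell$ rounds lead safely to $(m,\nu')$. A walk in $E$ with zero delays then leads to $(m',\nu')$. The total duration is $\sum_q t_q$.

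(b) Apply the construction with $(m',\nu')=(m,\nu)$ and $\sum_q t_q=1$, and repeat the resulting run.

(c) By separation, the system $w\cdot\pi_UF(q)\ge1$ for $q\in M_E$ has a solution, and hence one of polynomial bit size. Along a run over $E$, the quantity $w\cdot\pi_U\nu$ grows at rate at least $1$ and is unaffected by resets. Its absolute value is at most exponential on the safety set. ∎

A pair of $E$-clean configurations satisfying (2) is a *jump*. An *accelerated run* is a sequence of consecutive steps and jumps, and its *length* is their number. By Lemma 1(a), it can be expanded to a run with the same endpoints.

The *type* of an accelerated run lists its modes, transitions, and loops. For a fixed type, the conditions on valuations and delays form a system of strict and non-strict linear inequalities. Its feasibility is decidable in time polynomial in $|\mathcal H|$ and the length. It remains to bound the length.

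**Lemma 2.** *Let $\rho$ be a finite run that stays in one rank, with safety set $S$, and visits $n$ modes. There is an accelerated run with the same endpoints whose length is at most*

*(a) $3\cdot2^k n$, if the nonempty reset sets of $\rho$ form a chain of at most $k$ sets;*

*(b) $(2k+2)n$, if in addition $S$ is a box;*

*(c) $(1+\theta)\,2^{\mathrm{poly}(|\mathcal H|)}$, if $S$ is a box and $\rho$ has duration at most $\theta$, whatever its resets.*

*Proof.* Consider the graph of the transitions used by a run. The run never returns to a strongly connected component of this graph after leaving it. So it splits into *pieces* with pairwise disjoint sets of modes, joined by single steps. Each piece is empty or its transitions form a loop.

(a) We prove by induction on $k$ that the length plus one is at most $\sigma_kn$, where $\sigma_k=3\cdot2^k-1$. It suffices to prove this for each piece, since the extra one pays for the joining step. A piece without resets is empty or can be replaced by a single jump. This covers $k=0$.

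Otherwise let $E$ be the loop of the piece. As the resets form a chain, $U=U_E$ is itself the reset set of a transition in $E$. Write the piece as $\alpha\,\delta\,\beta\,\gamma$, where $\delta$ is the first step with reset set $U$ and $\gamma$ is the part after the last such step. Both ends of $\beta$ are $E$-clean, so $\beta$ can be replaced by a jump. The induction hypothesis applies to $\alpha$ and $\gamma$. The length plus one is therefore at most $2\sigma_{k-1}n+1\le\sigma_kn$.

(b) Use the same induction with $\sigma_k=2k+2$. If a transition occurs in $\rho$, then the intervals of the variables it resets contain $0$. Since $S$ is a box, the transition can be taken with zero delay from every valuation in $S$.

Let $\nu$ be the first valuation of the piece. With zero delays, follow a shortest path in $E$ to the transition of $\delta$ and take that transition. This uses at most $n$ steps and gives the valuation $\pi_U\nu$. A single jump then leads to the start of $\gamma$, because the delays of $\alpha\delta\beta$ witness (2). The length plus one is at most $n+1+\sigma_{k-1}n\le\sigma_kn$.

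(c) Choose $\tau>0$ of polynomial bit size such that every interval of $S$ that contains $0$ also contains $\pm\tau\max_m\|F(m)\|$. Cut $\rho$ greedily into maximal, possibly empty, *windows* of duration at most $\tau$, separated by single steps. A window and the step after it last longer than $\tau$, so there are at most $1+\theta/\tau$ windows. We replace each window by an accelerated run of polynomial length.

For each variable reset in the window, mark the first and the last step that resets it. The unmarked steps form at most $2|X|+1$ subruns. Split each of these into pieces. Immediately before and after each nonempty piece, insert a tour of its loop of polynomial length, with zero delays.

A variable reset by an inserted tour is also reset by an unmarked step of that piece. The piece therefore lies between the two marked steps of this variable. So the insertions alter a variable only between its first and last reset in the window. There its absolute value is at most $\tau\max_m\|F(m)\|$, so it remains in its interval. Since $S$ is a box, the result is a run with the same endpoints.

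Each nonempty piece, together with the tour after it, now has clean endpoints and can be replaced by a jump. Polynomially many steps and jumps remain. ∎

### 3.2 Upper Bounds

**Theorem 1.** *For nested RWSHA of height $k$, reachability and schedulability are decidable in nondeterministic time $2^{O(k)}\mathrm{poly}(|\mathcal H|)$, and hence lie in NEXPTIME. Both problems are NP-complete for nested RWSHA whose height is bounded by a constant, and for nested RWSHA whose safety sets are boxes.*

*Proof.* For reachability, split a run at its changes of rank and apply Lemma 2(a), or Lemma 2(b) for boxes. The algorithm guesses a type of the resulting length and solves its linear system, with the starting valuation and the target as additional constraints.

For schedulability, it guesses a live loop $E$ and the type of an accelerated run that ends in an $E$-clean configuration. This is sound by Lemma 1(b). Conversely, the transitions that a non-Zeno run takes infinitely often form a loop $E$, which is live by Lemma 1(c). By nesting, some transition of $E$ has reset set $U_E$. The configuration after that transition is $E$-clean, and Lemma 2 applies to the prefix leading to it.

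NP-hardness is inherited from [13]. The subset-sum reductions there need no internal resets and work in any sufficiently large box. ∎

The next theorem needs no assumption on the resets.

**Theorem 2.** *Schedulability is in NEXPTIME for RWSHA whose safety sets are boxes.*

*Proof.* Delete each internal transition that resets a variable whose interval excludes $0$, since it can never be taken. Every remaining internal transition can be taken with zero delay from every valuation of its safety set. We use the schedulability algorithm of Theorem 1 and show that types of exponential length suffice.

A non-Zeno run eventually stays in one maximal loop, which is live by Lemma 1(c). Take the shortest prefix of the run that ends in a mode of some live maximal loop $E$. This prefix consists of at most $|M|$ subruns inside strongly connected components of $\mathcal H$, joined by single steps.

Each nonempty subrun lies in a maximal loop that is not live, so its duration is at most exponential. Lemma 2(c) replaces it by an accelerated run of exponential length. A final tour of $E$ with zero delays gives an $E$-clean configuration. ∎

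## 4 A Lower Bound for Nested Resets

From now on, rates that are not mentioned are zero, and transitions have no guard and no reset unless one is stated.

### 4.1 Stack Widgets

We encode a word $w$ over $\{2,4,6\}$, top symbol first, by $[w]=\sum_i w_i8^{-i}\in[0,6/7)$. The encoding is injective, and $[dw]=([w]+d)/8$. For $d\in\{2,4,6\}$,

$$\text{if $w$ does not begin with $d$, then } 8[w]-d\le-1 \text{ or } 8[w]-d\ge2.\tag{3}$$

For $d\in\{0,2,4,6\}$, the widget $\mathrm{Push}(r,d)$ is a path of four modes. It acts on a variable $r$ and a helper variable $h$, with the following rates for $(r,h)$:

$$\boxed{(-8,\,1)}\to\boxed{(1,\,0)}\to\boxed{(-1,\,1)}\to\boxed{(d/8,\,-1)}$$

The widget $\mathrm{Pop}(r,d)$ has the same modes in reverse order, with negated rates. The *deficit* of a traversal of either widget is $3$ minus its duration.

**Lemma 3.** *Suppose that a traversal keeps $r$ and $h$ in $[0,1]$ and changes the value $r$ to $r'$. Then its deficit $D$ is nonnegative, and*

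$$|r'-(r+d)/8|\le D\ \text{ for Push},\qquad |r'-(8r-d)|\le 8D\ \text{ for Pop}.$$

*Moreover, from $h=0$ and any $r\in[0,1]$ there is such a traversal with $D=0$ that ends with $h=0$, provided in the case of Pop that $8r-d\in[0,1]$.*

*Proof.* Let $t_1,\dots,t_4$ be the delays in Push. The ranges of $h$ and $r$ imply that

$$\delta_1=1-t_1-t_3,\qquad \delta_2=1-t_2,\qquad \delta_3=1-t_4$$

are nonnegative. Their sum is $D$. The value $\hat r=r-8t_1$ after the first mode satisfies $0\le\hat r\le\delta_2$, because $\hat r+t_2\le1$. Hence

$$r'=\hat r+t_2-t_3+\frac d8t_4=\frac{r+d}8+\delta_1+\Big(\frac78\hat r-\delta_2\Big)-\frac d8\delta_3,$$

which gives the bound. The delays $r/8,\ 1,\ 1-r/8,\ 1$ lead from $(r,0)$ through $(0,r/8)$, $(1,r/8)$, and $(r/8,1)$ to $((r+d)/8,0)$.

A traversal of Pop, read backwards, is a traversal of Push. This gives the remaining claims. ∎

We call the traversals in the second part of the lemma *exact*. They touch the boundary of the unit square, so runs in an open safety set can only approximate them.

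### 4.2 Forcing Exponentially Many Steps

**Theorem 3.** *Reachability and schedulability are NEXPTIME-complete for nested RWSHA. Hardness holds even if the safety sets are defined only by bounds on variables and on differences of two variables.*

*Proof.* Membership is Theorem 1. For hardness, take an instance of Fact 2. Let $L$ be the largest length of its words, and put $\mu_j=9L\cdot5^j$.

**Modes.** We build graphs $W_0,\dots,W_k$, each with an entry mode and an exit mode.

In $W_0$, the entry mode gives $h$ the rate $-1$, and the exit mode has rate $\vec 0$. They are joined by one path for each $i\in\{1,\dots,n\}$, made of exactly $3L$ Push widgets. The path pushes $u_i$ on $x$ and $v_i$ on $y$, last letter first. Its remaining widgets, at least $L$ in number, are $\mathrm{Push}(e,0)$. The modes of all these widgets have *level* $0$.

For $j\ge1$, the graph $W_j$ is

$$A_j\to W_{j-1}\to B_j,$$

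together with a *back edge* from the exit of $W_{j-1}$ to the entry of $W_{j-1}$. The new modes $A_j$ and $B_j$ are the entry and exit of $W_j$, and have level $j$. The automaton is $W_k$ followed by a mode $\mathit{end}$ of rate $\vec0$. It has one rank and starts in $A_k$.

**Variables.** The variables $x,y,e,h$ have range $(0,1)$ and start at $[u_0],[v_0],8^{-L},1/2$. The other variables, listed below for $1\le j\le k$, start at $0$.

| Variable | Rate $+1$ in | Rate $-1$ in | Range |
|---|---|---|---|
| $c_j$ | $A_j$ and $B_j$ | modes of level $j-1$ | $(-2\mu_{j-1},\,2\mu_{j-1})$ |
| $g_j$ | $A_j$ | modes of level $j-1$ | $(-3\mu_{j-1},\,3\mu_{j-1})$ |
| $p$ | modes of level $k$ | none | $(-1,\,\mu_k+1)$ |
| $z$ | modes of level $0$ | none | $(-1,\,2^k\mu_0+1)$ |

The safety set $S$ is given by these ranges and the inequalities

$$g_j-c_j<\mu_{j-1}\qquad(1\le j\le k).\tag{4}$$

The back edge of $W_j$ resets $R_j=\{c_j\}\cup\{c_i,g_i:i<j\}$. Thus $R_1\subset\dots\subset R_k$. The target $\mathcal T$ consists of the valuations in $S$ with

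$$p>\mu_k-1\quad\text{and}\quad |x-y|+\Lambda<e,\qquad\text{where }\Lambda=9(\mu_k-p)+8(z-2^k\mu_0).\tag{5}$$

The construction takes polynomial time.

**Passes.** A *$j$-pass* is one traversal of $W_j$. Its *yield* is the time it spends in modes of level $j$, and its *loss* is $\mu_j$ minus its yield. The loss of a $0$-pass is the sum of the deficits of its widgets, so it is nonnegative.

Every $j$-pass starts with $c_i=g_i=0$ for all $i\le j$. This follows by downward induction on $j$. It holds for $j=k$ by the choice of starting valuation. Any other $j$-pass follows either the reset of $R_{j+1}$, or the stay in $A_{j+1}$ that opens a $(j+1)$-pass. That stay does not affect these variables.

Let $j\ge1$ and write $\mu=\mu_{j-1}$. A $j$-pass consists of a delay $t$ in $A_j$, one or more $(j-1)$-passes separated by the back edge, and a delay $t'$ in $B_j$. Let $Y$ and $Y'$ be the yields of its first and last $(j-1)$-pass. Assume inductively that both are at most $\mu$.

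- If there is only one $(j-1)$-pass, the final value of $c_j$ is $t-Y+t'<2\mu$. So $t+t'<3\mu$, and the loss exceeds $2\mu>1$.
- If there are at least two, then $c_j=0$ and $g_j=t-Y$ after the first back edge. By (4), $t<\mu+Y$. The final value of $c_j$ is $t'-Y'<2\mu$. Hence
$$\mu_j-(t+t')>(\mu-Y)+(\mu-Y').$$

In both cases the loss is nonnegative, which continues the induction. Moreover, a $j$-pass with loss below $1$ has distinct first and last $(j-1)$-passes, and their losses add up to less than its own.

**Soundness.** Suppose that a run reaches $\mathcal T$. Before its delay in $B_k$ we have $p<2\mu_{k-1}$, by the bound on $c_k$ in $A_k$. So the run completes its $k$-pass, whose loss is $\mu_k-p<1$.

Select the first and last subpass of this pass, and continue recursively. This selects $2^k$ distinct $0$-passes, with total loss $\lambda\le\mu_k-p$. The time spent at level $0$ outside them is $z-2^k\mu_0+\lambda$.

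Let $x^*,y^*,e^*$ be the values obtained by performing exactly the pushes of the selected passes, and no others. Compare these ideal values with the actual ones along the run. By Lemma 3, a selected widget increases the total error by at most its deficit. Outside the selected passes, the error grows by at most $8$ per unit of time at level $0$. So at the end

$$|x-x^*|+|y-y^*|+|e-e^*|\le\lambda+8(z-2^k\mu_0+\lambda)\le\Lambda .$$

With (5) this gives $|x^*-y^*|<e^*\le8^{-L(2^k+1)}$. Both $x^*$ and $y^*$ encode words of length at most $L(2^k+1)$, so they are integer multiples of $8^{-L(2^k+1)}$. They are therefore equal, and the selected passes solve (1).

**Completeness.** Take a solution of (1) with $N=2^k$. We first describe a trajectory in the closure of $S$. For $j\ge1$, each $j$-pass waits $2\mu_{j-1}$ in $A_j$, makes two $(j-1)$-passes, and waits $3\mu_{j-1}$ in $B_j$. The $2^k$ passes of $W_0$ follow the solution. Each first lowers $h$ to $0$ and then uses exact traversals.

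With $\mu=\mu_{j-1}$, the pair $(c_j,g_j)$ runs through

$$(0,0),\ (2\mu,2\mu),\ (\mu,\mu),\ (0,\mu),\ (-\mu,0),\ (2\mu,0).$$

Hence all inequalities of $S$ hold non-strictly. The trajectory ends with $p=\mu_k$, $z=2^k\mu_0$, $x=y$, and $e>0$, so it satisfies (5).

Now multiply all delays by $1-\varepsilon$. The starting valuation $\nu_0$ lies in $S$ and is fixed by every reset. So each valuation $\nu$ of the trajectory becomes $\varepsilon\nu_0+(1-\varepsilon)\nu$, which lies in $S$. For small $\varepsilon>0$ the strict inequalities (5) persist, and we obtain a run to $\mathcal T$.

This run lasts less than $(k+1)\mu_k+1$. The deadline construction with this bound gives hardness of schedulability. ∎

## 5 Undecidable Variants of RWSHA

We now turn the example of the introduction into a reduction.

**Theorem 4.** *Reachability is undecidable for CMS with resets that have four variables $x,y,a,b$, the safety set $(-1,1)^4$, and no nonempty reset sets other than $\{a\}$ and $\{b\}$.*

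*Proof.* We reduce from acceptance for two-stack machines. We work in the box

$$S:\qquad 0<x,y<1,\qquad -10<a<10,\qquad -2<b<2 .$$

The map $(x,y,a,b)\mapsto(2x-1,2y-1,a/10,b/2)$ sends $S$ to the cube and commutes with both resets.

**Construction.** Each state of the machine becomes a *state mode* of rate $\vec 0$. An instruction from $q$ to $q'$ becomes the path

$$q\to P\to\boxed{\text{Push or Pop}}\xrightarrow{\,b:=0\,}T_1\xrightarrow{\,a:=0\,}T_2\xrightarrow{\,b:=0\,}q'$$

with fresh intermediate modes.

- In $P$, the variable $b$ has rate $2$.
- The stack widget acts on $x$ or $y$, with helper $h=(2-b)/4$. So the rate of $b$ is $-4$ times that of $h$. In all four of its modes, $a$ has rate $2$.
- The rates of $(a,b)$ are $(-18,1)$ in $T_1$ and $(2,-3)$ in $T_2$.

Add one last push instruction from the accepting state to a new state $\mathit{end}$. For this instruction only, $T_2$ has rates $(-2,-3)$. To make the graph strongly connected, add a *restart* transition, resetting $a$, from every state mode to the initial one.

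The run starts with $x=y=[6]$, $b=0$, and $a=2+2^{-8}$. The target is $S\cap\{a<-2\}$. Since $a$ is reset on leaving $T_1$, only configurations in mode $\mathit{end}$ can have $a<0$.

**The surplus.** At a state mode we have $b=0$, and we call $s=|a|-2$ the *surplus*. Consider an instruction that starts with surplus $s$ and whose stack widget has deficit $D$. Mode $T_1$ is entered with $a=8+s-2D$ and $b=0$. The bound $a>-10$ implies that it is left with $b<1+(s-2D)/18$. Given this value of $b$, the bound $b>-2$ implies that $T_2$ is left with $|a|<2(b+2)/3$. So the new surplus satisfies

$$s'<(s-2D)/27.\tag{6}$$

**Soundness.** A run that reaches the target ends with positive surplus. A restart makes the surplus negative, and by (6) it then stays negative. So the run uses no restart. It executes instructions numbered $0,\dots,N-1$, with deficits $D_0,\dots,D_{N-1}$. Iterating (6) gives $2\sum_i27^iD_i<2^{-8}$. Therefore

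$$\eta_i:=\sum_{j<i}8^{j+2}D_j<\frac18\qquad(0\le i\le N).$$

We show by induction that the first $i$ instructions are legal, and that afterwards each stack content $w$ and its variable $r$ satisfy

$$|r-[w]|\le8^{-|w|}\eta_i.\tag{7}$$

This is clear for $i=0$. Let instruction $i$ act on $w$, and note that $|w|\le i+1$. For a push, Lemma 3 gives

$$|r'-[dw]|\le8^{-|w|-1}\eta_i+D_i\le8^{-|w|-1}\eta_{i+1}.$$

For a pop, it gives

$$|r'-(8[w]-d)|\le8^{1-|w|}\eta_i+8D_i\le8^{1-|w|}\eta_{i+1}<1.$$

As $r'\in(0,1)$, property (3) shows that the pop is legal. The same estimate is then (7) for the shorter stack. The other stack and its variable do not change. Thus all instructions are legal, and the machine accepts.

**Completeness.** Follow an accepting computation and then the last push. For a parameter $\varepsilon\ge0$, choose the delays as follows.

- In $P$, wait $1-\varepsilon$.
- In the stack widget, use $1-\varepsilon$ times the delays of the exact traversal for the true stack content.
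- In $T_1$, wait $1-\varepsilon$ times the time needed to reach $a=-10$.
- In $T_2$, wait $1-\varepsilon$ times the time needed to reach $b=-2$.

Let $0<\varepsilon<1$. The values of $x$ and $y$ are their exact values contracted towards $[6]$, so they lie in $(0,1)$. In $P$ and in the stack widget, $b$ is $1-\varepsilon$ times its exact value, so it lies in $(-2,2)$. Modes $T_1$ and $T_2$ stop short of the two named boundaries.

All remaining inequalities of $S$ hold strictly at $\varepsilon=0$. For $\varepsilon=0$ the final surplus is $27^{-N}2^{-8}>0$, where $N$ is the number of instructions executed. The finitely many valuations depend continuously on $\varepsilon$. So a small $\varepsilon>0$ gives a run to the target. Each instruction takes less than $7$ time units. ∎

For the systems of Theorem 4, schedulability is decidable in polynomial time. A tour with zero delays leads to a clean configuration, so by Lemma 1 it suffices to test whether the loop of all transitions is live. With a second rank, the bound of Theorem 2 is attained.

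**Corollary 1.** *Schedulability is NEXPTIME-complete for RWSHA whose safety sets are boxes, already with five variables and two ranks.*

*Proof.* Membership is Theorem 2. For hardness, take the machine and the number $N$ from Fact 1. Build the system of Theorem 4, and apply the deadline construction with $\theta=7(N+1)$. ∎

The restriction to boxes cannot be dropped from Theorem 2.

**Theorem 5.** *Schedulability is undecidable for RWSHA with four variables, no guards, and no nonempty reset sets other than $\{a\}$ and $\{b\}$. This holds even if all modes have the same safety set, the intersection of a box with one open half-space.*

*Proof.* Modify the automaton of Theorem 4 as follows.

- The safety set is $S\cap\{a+b>1\}$, and $a$ starts at $2$.
- The rates of $(a,b)$ are $(-31,4)$ in $T_1$ and $(54,-55)$ in $T_2$.
- The restarts and the last push are removed, and the accepting state mode receives a self-loop.

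Let $\zeta_i$ be the value of $2-a$ after $i$ instructions. Then $\zeta_0=0$. Also $\zeta_i<1$, because $b=0$ at a state mode.

Instruction $i$, with deficit $D_i$, enters $T_1$ with $a=8-\zeta_i-2D_i$ and $b=0$. There $a+b$ falls at rate $27$, so $T_1$ is left with $b<4(7-\zeta_i-2D_i)/27$. In $T_2$, the sum $a+b$ falls at rate $1$ from this value of $b$, so $T_2$ is left with $a<54(b-1)$. Hence

$$\zeta_{i+1}>8(\zeta_i+2D_i).\tag{8}$$

In particular $\zeta_1>0$ and $\zeta_i\ge8^{i-1}\zeta_1$. So a run executes only finitely many instructions, and every infinite run reaches the accepting state.

Along such a run, we show by induction that the first $i$ instructions are legal and leave $|r-[w]|\le\zeta_i$ for both stacks. By Lemma 3 and (8), the next value of $r$ differs from $[dw]$, or from $8[w]-d$ for a pop, by at most $8\zeta_i+8D_i<\zeta_{i+1}<1$. Property (3) then excludes an illegal pop. So the machine accepts.

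Conversely, follow an accepting computation with the delays of Theorem 4, except that $T_1$ and $T_2$ now use $1-\varepsilon$ times the time needed to reach $a+b=1$. For $\varepsilon>0$ these two modes stop short of that hyperplane. The bounds on $x$ and $y$, and on $b$ in $P$ and the stack widget, hold as before.

We check that all other inequalities are strict at $\varepsilon=0$. In $P$ we have $a=2$ and $b\ge0$. At time $t$ of a stack widget we have $h\le t\le3$, so $2\le a\le8$ and $a+b=4+2t-4h\ge2$. After the widget, $(a,b)$ runs through

$$(8,0),\quad(-\tfrac1{27},\tfrac{28}{27}),\quad(0,\tfrac{28}{27}),\quad(2,-1),\quad(2,0).$$

All these points lie strictly inside the ranges of $a$ and $b$. Only the ends of $T_1$ and $T_2$ lie on $a+b=1$. By continuity, a small $\varepsilon>0$ gives a run to the accepting state. Repeating its self-loop with delay $1$ makes the run non-Zeno. ∎

**Corollary 2.** *Let $\mathcal R$ be a family of finite sets of variables. Consider the RWSHA in which every nonempty internal reset set belongs to $\mathcal R$, with any number of further variables. Each of reachability and schedulability is decidable for this class iff $\mathcal R$ is a chain under inclusion. For reachability, the same holds when the safety sets are boxes.*

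*Proof.* Chains are covered by Theorem 1. Otherwise choose incomparable $R,R'\in\mathcal R$, and variables $a\in R\setminus R'$ and $b\in R'\setminus R$. In the automata of Theorems 4 and 5, take $x$ and $y$ outside $R\cup R'$, and replace the resets $\{a\}$ and $\{b\}$ by $R$ and $R'$. Give every other variable of $R\cup R'$ the range $(-1,1)$, initial value $0$, and rate $0$. ∎

## 6 Conclusion

The NP bound of Krishna, Mathur, and Trivedi extends to nested resets when the safety sets are boxes or the height is bounded. It does not extend to all nested resets, since NP differs from NEXPTIME. Once two incomparable reset sets are allowed, even an open cube and the absence of guards do not make reachability decidable, although schedulability remains decidable for boxes.

Our undecidability proofs use four variables, and we do not settle the cases of two or three. Our upper bounds use openness in Lemma 1 and make no claim about closed safety sets.
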